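# Expansion Is Necessary and Sufficient in an Associative Memory Model

Claude

*Autonomous unpublished manuscript*

We determine which $d$-regular graphs can carry an associative memory that corrects worst-case errors with a fixed margin of safety. The condition is that every small set of neurons send a fixed fraction of its edges outside, however small that fraction is. It is necessary for every choice of symmetric weights. It is sufficient for Hebb's weights once the thresholds are drawn at random, and the network then recalls order $d/\log n$ memories exactly, or order $d$ with few errors. With zero thresholds, the same condition is equivalent to the presence of energy barriers, and recall succeeds if the eigenvalues of small subgraphs are at most $\lambda d$ for a constant $\lambda<1/2$. The bound $1/2$ is best possible. Stable states near order $d$ memories, in contrast, exist on every regular graph of degree at least $C\log n$.

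## 1. INTRODUCTION

An associative memory restores a stored item from a damaged copy. Komlós and Paturi [9] asked which properties of the interconnection graph give a network of threshold elements this ability, and they found a sufficient condition on its eigenvalues. This paper gives a condition that is both necessary and sufficient.

We work with Hopfield's model [6]. The neurons are the vertices of a $d$-regular graph $G$ on $n$ vertices, and a state is a vector $x\in\{\pm1\}^n$. The weights $w_{ij}=w_{ji}$ vanish unless $\{i,j\}$ is an edge. Neuron $i$ has threshold $\theta_i$ and input

$$h_i(x)=\sum_j w_{ij}x_j-\theta_i .$$

When its turn comes, it takes the value $\operatorname{sgn}h_i(x)$, where $\operatorname{sgn}0=+1$. In the *synchronous* mode all neurons act at once. In the *asynchronous* mode they act one at a time, in any order that gives each infinitely many turns. A state that no neuron changes is *stable*. The *energy* is

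$$\mathcal E(x)=-\frac12\sum_{i,j}w_{ij}x_ix_j+\sum_i\theta_ix_i .$$

Switching neuron $i$ changes it by $2x_ih_i(x)$. Thus an asynchronous switch either lowers the energy, or preserves it and turns a $-1$ into a $+1$. Only finitely many such switches can occur.

The items to be stored, or *fundamental memories*, are independent uniformly distributed states $v^1,\dots,v^m$. We write $\alpha=m/d$. *Hebb's weights* are $w_{ij}=\sum_\ell v^\ell_iv^\ell_j$ on the edges of $G$. Distance means Hamming distance. Errors are always worst-case: they may be placed with full knowledge of the graph, the memories, and the thresholds.

*Thresholds and Tolerance.* The thresholds have *spread* $\tau$, $0\le\tau<1$, if they are uniform on $[-\tau d,\tau d]$ and independent of each other and of the memories. The model of [9] is the case $\tau=0$.

We also want recall not to depend on neurons detecting very faint inputs. In a run with *tolerance* $\kappa$, a neuron follows the rule above, except that it is free to keep its value when $|h_i(x)|\le\kappa d$. The ordinary dynamics is one such run. A vector $v$ is *recalled* with radius $r$, tolerance $\kappa$, and residual error $s$ if every such run, in either mode, started within distance $r$ of $v$, is within distance $s$ of $v$ from some time on. Recall is *exact* if $s<1$.

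## 2. PREVIOUS RESULTS

The results in this section concern Hebb's weights and zero thresholds. For the complete graph:

- McEliece, Posner, Rodemich, and Venkatesh [12] showed that order $n/\log n$ memories are stable and that random errors are corrected.
- Newman [13] found energy barriers around order $n$ memories.
- Komlós and Paturi [8] proved that a linear number of worst-case errors is corrected.

Newman's theorem was carried over to Erdős–Rényi graphs by Bovier and Gayrard [2] and by Löwe and Vermet [10].

For a given $d$-regular graph, the closest result to ours is that of [9]. Let $\mu$ be the second largest absolute value of an eigenvalue of $G$.

- If $(m+\mu)/d$ is below a small constant, then the memories are surrounded by energy barriers, and a linear number of errors is reduced to $ne^{-cd/(m+\mu)}$.
- Recall is therefore exact if $m+\mu$ is a small multiple of $d/\log n$.

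Since $\mu^2\ge d/2$ when $d\le n/2$, the second statement needs $d$ to be at least of order $\log^2n$. Löwe and Vermet [11] extended it to irregular graphs, still assuming a factor of order $\log n$ between the two leading eigenvalues. They point out that neuroscientists favour small-world graphs. When most edges are local, however, $\mu$ is comparable to $d$, and these theorems do not apply.

Expanders also appear in the networks of Chaudhuri and Fiete [3]. There the stable states are the words of a code determined by the network, and are not prescribed memories.

## 3. ARBITRARY INTERCONNECTIONS—SUMMARY

Different features of the model turn out to need different amounts of connectivity.

- Stable states near order $d$ memories need none. A degree of at least $C\log n$ is enough.
- Energy barriers proportional to the distance from a memory exist if and only if small sets send a fixed fraction of their edges outside.
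- Recall with a fixed tolerance is possible under exactly the same condition. Random thresholds achieve it, and no learning rule can do without the condition.
- With zero thresholds, recall succeeds when the eigenvalues of small subgraphs stay below $d/2$ by a constant factor.
- With zero thresholds and many memories, one step reduces the errors by an arbitrarily large factor if and only if small sets send almost all their edges outside.

In the positive results, the residual error of recall is $ne^{-cd/m}$, with no eigenvalue term added to $m$. Exact recall is available as soon as $d\ge C\log n$, and logarithmic degree is necessary [9, Example 3].

Random thresholds help for the following reason. If all thresholds are equal, a group of wrong neurons that keeps more than half of its edges inside sustains itself. If the thresholds are spread out, the fraction of neurons that err is nearly proportional to the fraction of wrong inputs. A small leak then removes some errors at every step. This linearizing effect of uniform thresholds is familiar from dithering and from the linear threshold model of Kempe, Kleinberg, and Tardos [7]. The difficulty is to show that it survives many memories and an adversary who knows the thresholds.

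EXAMPLE 1. Arrange the neurons in $l$ rows of length $k>l$, with $k/l$ fixed, and join two neurons if they share a row or a column. Then $d=k+l-2$, and the second eigenvalue is $k-2$. Store one vector and make one row wrong. If $(k-1)/d>(1+\tau)/2$, and in particular if $\tau=0$, these $O(\sqrt n)$ errors are permanent. Yet even for $k=100\,l$, Theorem 1 shows that spread $\tau=0.99$ gives a linear radius for order $d/\log n$ memories.

EXAMPLE 2. Place the neurons on a torus of fixed dimension, and join those within distance $R$. A cube of side $tR$ sends out a fraction $O(1/t)$ of its edges. By Theorem 3, the radius of exact recall with fixed tolerance is $O(d)$ under any learning rule. Now add the edges of an expander of degree $d/100$. By Theorem 1, the resulting small-world network has a linear radius.

Section 4 defines the graph parameters, Section 5 states the results, and Section 6 contains the proofs.

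## 4. SPECTRA OF SMALL SUBGRAPHS

Let $A$ be the adjacency matrix of $G$, and let $P=A/d$. For a set $S$ of vertices, $e(S,\bar S)$ is the number of edges leaving $S$, and $\lambda_1(S)$ is the largest eigenvalue of the subgraph induced by $S$. By the Perron–Frobenius theorem, $\lambda_1(S)$ is also the norm of the adjacency matrix of that subgraph. Define

$$\varphi(r)=\min_{1\le|S|\le r}\frac{e(S,\bar S)}{d|S|},\qquad \lambda(r)=\max_{1\le|S|\le r}\frac{\lambda_1(S)}{d}.$$

These are related by the local form of Cheeger's inequality (see Dodziuk [5] and Alon and Milman [1]):

$$1-\varphi(r)\le\lambda(r)\le\sqrt{1-\varphi(r)^2}.\tag{1}$$

The first inequality holds because the average degree is at most the largest eigenvalue. For the second, take a non-negative unit eigenvector $f$ of an extremal subgraph and extend it by zero. Integration over level sets and the Cauchy–Schwarz inequality give

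$$\varphi(r)\,d\le\sum_{\{i,j\}\in E}|f_i^2-f_j^2|\le d\sqrt{1-\lambda(r)}\sqrt{1+\lambda(r)}.$$

So $\varphi(r)$ is bounded away from $0$ exactly when $\lambda(r)$ is bounded away from $1$. By [9, Lemma 2], $\lambda(r)\le\mu/d+r/n$. On the other hand, $\lambda(r)$ can be small for linear $r$ even if $G$ is disconnected.

We write $(a,b)$ for the inner product, $|a|$ for the Euclidean norm, and $y_+=\max(y,0)$. Logarithms are natural, and $c_0,c_1,\dots$ are positive absolute constants.

## 5. RESULTS

*Sufficiency.* In the first two theorems the system has Hebb's weights and thresholds of spread $\tau$. The positive constants $\alpha_0,c,\rho,\kappa,C$ and $q<1$ depend only on $\lambda$ and $\tau$, and

$$\varepsilon=e^{-c/\alpha}.$$

THEOREM 1. *Let $0\le\tau<1$ and $0<\lambda<(1+\tau)/2$. Suppose that $\lambda(r)\le\lambda$, $\alpha\le\alpha_0$, and $\varepsilon n\le\rho r$. With probability at least $1-d^{-1/2}$, all the vectors $\pm v^\ell$ are recalled with radius $\rho r$, tolerance $\kappa$, and residual error $\varepsilon n$. A synchronous run started with $s\le\rho r$ errors has at most $\max(Cq^ts,\varepsilon n)$ errors after $t$ steps. In particular, if $m<cd/\log n$, recall is exact and takes $O(\log n)$ synchronous steps.*

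By (1), any positive lower bound on $\varphi(r)$ meets the hypothesis for a suitable $\tau$. By Example 1, the bound $(1+\tau)/2$ cannot be increased for any $\tau$.

The next theorem needs no relation between $\lambda$ and $\tau$.

THEOREM 2. *Let $0\le\tau<1$ and $0<\lambda<1$. Suppose that $\lambda(r)\le\lambda$ and $\alpha\le\alpha_0$. With probability at least $1-d^{-1/2}$, for every $v=\pm v^\ell$ and every state $x$ whose distance $s$ from $v$ satisfies $\varepsilon n\le s\le\rho r$,*

$$(1-\lambda)(1-\tau)\,ds\le\mathcal E(x)-\mathcal E(v)\le 9\,ds .$$

*Necessity.* Here the weights and thresholds may depend on the memories in any way. Tolerance has no meaning until the scale of the weights is fixed, so we require

$$\sum_jw_{ij}^2\le Kmd\qquad\text{for all } i.\tag{2}$$

For Hebb's weights the left side has mean $md$.

THEOREM 3. *Let $m\ge1$. Suppose that, with probability greater than $1/2$, there are thresholds and symmetric weights on $G$ satisfying* (2) *for which all the vectors $\pm v^\ell$ are recalled exactly with radius $r$ and tolerance $\kappa$. Then*

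$$\varphi(r)\ge\kappa^2/(2K).$$

*The conclusion also holds if, instead of recall, we assume that $\mathcal E(x)\ge\mathcal E(v)+2\kappa ds$ whenever $x$ is at distance $s\le r$ from a vector $v=\pm v^\ell$.*

Together these theorems give the characterization.

COROLLARY. *For a sequence of regular graphs with $n\to\infty$ and $d/\log n\to\infty$, the following are equivalent. Each statement is meant for all large $n$, with its own positive constants $c,\rho,\kappa,K$.*

(i) $\varphi(\rho n)\ge c$.

(ii) *With $m=\lfloor cd/\log n\rfloor$, Hebb's weights, and thresholds of some fixed spread, with probability $1-o(1)$ all the vectors $\pm v^\ell$ are recalled exactly with radius $\rho n$ and tolerance $\kappa$.*

(iii) *With $m=\lfloor cd/\log n\rfloor$, Hebb's weights, and zero thresholds, with probability $1-o(1)$ every state at distance $s\le\rho n$ from a memory exceeds it in energy by at least $\kappa ds$.*

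(iv) *For some $m=m(n)\ge1$, with probability greater than $1/2$, some thresholds and symmetric weights satisfying* (2) *recall all the vectors $\pm v^\ell$ exactly with radius $\rho n$ and tolerance $\kappa$.*

Thus a graph that can protect a single vector and its negative in this sense, by any choice of weights, can protect order $d/\log n$ vectors by Hebb's rule.

*The Two Extremes.* The last two theorems concern Hebb's weights, zero thresholds, and the ordinary dynamics.

THEOREM 4. *For $0<\lambda<1$ there are positive constants $m_0,c,\rho,\delta$ such that, if $m_0\le m\le cd/\log n$, the following holds with probability at least $1-d^{-1/2}$.*

(a) *If $\lambda(r)\le\lambda$, one synchronous step takes every state at distance $s$ from a memory, $1\le s\le\rho r$, to within distance $100\lambda^2s$ of it.*

(b) *If $\lambda(r)>\lambda$, some state at distance $s$ from $v^1$, $1\le s\le r$, is still at distance at least $\delta s$ after one synchronous step.*

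THEOREM 5. *There are absolute constants $\beta_0,c>0$ with the following property. Let $G$ be any $d$-regular graph, and suppose that $\beta=(m+\log n)/d\le\beta_0$. With probability at least $1-1/n$, every memory has a stable state $x^*$ within distance $ne^{-c/\beta}$, in which each neuron has fewer than $\beta d/2$ wrong neighbours. Every sequence of single switches from $x^*$ that gives some neuron more than $\beta d$ wrong neighbours passes through a state of energy at least $\mathcal E(x^*)+\beta d^2/2$.*

*Remark.* Theorem 5 does not assert that the dynamics finds $x^*$. We prove no necessary condition for recall that comes with neither tolerance nor barriers. Nor do we decide which graphs with $1/2\le\lambda(r)<1$ permit recall when the thresholds must be zero.

## 6. PROOFS

The argument of [9] takes a union bound over all error sets. There are about $e^{s\log(n/s)}$ sets of size $s$, and this is why it needs eigenvalues of order $d/\log(n/s)$. We show instead that the effect of an error set on the network is nearly determined by a sample of $O(\alpha s)$ of its elements. There are few such samples, and the neurons outside a fixed sample are independent of it. The result is a law of large numbers valid for all error sets at once, on any regular graph.

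We first fix notation for Hebb's weights. Let $v$ be one of the vectors $\pm v^\ell$; by symmetry we take $v=v^1$. Put

$$u_i=v_i\,(v_i^1,\dots,v_i^m),\qquad t_i=1-v_i\theta_i/d .$$

We can write $t_i=t(\xi_i)$, where $t(\xi)=1-\tau+2\tau\xi$ and $\xi_i$ is uniform on $[0,1]$. (For $\tau=0$ the $\xi_i$ are auxiliary variables.) The pairs $(u_i,\xi_i)$ are independent copies of a pair $(u,\xi)$ with independent components. The first coordinate of $u$ is $1$, and the others are independent signs. Hence

$$\mathbf E(u,a)^2=|a|^2,\qquad \mathbf E(u,a)^4\le3|a|^4,$$

and $(u,a)^2$ has sub-exponential norm $O(|a|^2)$.

Let $x$ differ from $v$ on the set $S$, and define

$$\nu_i=\sum_jP_{ij}\big[(u_i,u_j)-1\big],\qquad Y_i=\sum_{j\in S}P_{ij}u_j,\qquad g_i=(u_i,Y_i).$$

Here $\nu_i$ is the noise from the other memories, and $g_i$ is the effect of the errors. Substituting $v_jx_j=1-2\cdot\mathbf 1_S(j)$ in the definitions gives

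$$v_ih_i(x)=d\,(t_i+\nu_i-2g_i),\tag{3}$$

$$\mathcal E(x)-\mathcal E(v)=2d\sum_{i\in S}(t_i+\nu_i-g_i).\tag{4}$$

For a family $Y=(Y_i)$ of vectors, $|Y|^2=\sum_i|Y_i|^2$.

The lemmas involve an accuracy $\eta\in(0,1)$ and the number $s_0=ne^{-c/\alpha}$. We say that a statement holds *typically* if for every $\eta$ there are positive $\alpha_0,c,\rho_0$ such that, for $\alpha\le\alpha_0$, it fails with probability $O(d^{-9/5})$. These constants may depend on $\eta$ and the other fixed parameters, but not on $G$, $m$, or $r$.

Decreasing the constants only weakens the statements, so finitely many statements can be combined. Since $n>d\ge1/\alpha_0$, we may take $n$ and $d$ to be large. A typical statement then holds for all $2m$ choices of $v$ with probability at least $1-d^{-1/2}$. An error term $O(\eta)s$ can always be replaced by $\eta s$, by starting from a smaller accuracy.

### 6.1. *Estimates of the Noise*

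We use three standard inequalities.

*Bernstein* [17, Theorem 2.8.1]. If the $X_i$ are independent and centered, with sub-exponential norms $K_i$, then

$$\mathbf P\Big(\Big|\sum X_i\Big|\ge y\Big)\le2\exp\Big\{-c_0\min\Big(y^2\Big/\sum K_i^2,\ y/\max K_i\Big)\Big\}.$$

*Hanson–Wright* [15]. If $X$ is a vector of independent signs and $M$ has zero diagonal, then

$$\mathbf P(|(X,MX)|\ge y)\le2\exp\{-c_0\min(y^2/\|M\|_F^2,\ y/\|M\|)\}.$$

*Talagrand* [16]. A convex $L$-Lipschitz function of independent signs deviates from its median by $y$ or more with probability at most $4e^{-y^2/(16L^2)}$.

Below, $Q$ is either $P$ or $P^2$. Both are symmetric and stochastic, with entries at most $1/d$. Call $i$ *exceptional* if $\|\sum_jQ_{ij}u_ju_j^T\|>2$ for one of these two matrices.

LEMMA 1. *If $m\le c_1d$, a given vertex is exceptional with probability at most $e^{-c_1d}$. Typically, there are at most $s_0/(m^2d)$ exceptional vertices, and*

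$$\sum_i\lfloor|\nu_i|/\eta\rfloor\le\eta s_0.\tag{5}$$

*Proof.* For a unit vector $a$, Bernstein's inequality shows that $|\sum_jQ_{ij}(u_j,a)^2-1|\le1/2$ except with probability $e^{-\Omega(d)}$. The unit sphere has a $1/4$-net of size $9^m$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. This gives the first claim.

By Markov's inequality, there are at most $ne^{-c_1d/2}$ exceptional vertices except with probability $e^{-c_1d/2}$. Since $s_0\ge ne^{-cd}$, the second claim follows for $c\le c_1/4$.

For (5), let $X_j$ count the vertices with $|\nu_i|\ge j\eta$, for $j\ge1$. We claim that there is $c'=c'(\eta)>0$ such that, with $p=e^{-c'/\alpha}$, any $k$ given vertices are all counted with probability at most $p^{jk}$, provided that $k=1$ or $k\le\alpha^2d$.

For $k=1$ this is Hoeffding's inequality, because $d\nu_i$ is a sum of $(m-1)d$ independent signs. In the other case, each of the $2^k$ signed sums $\sum\pm\nu_i$ is a quadratic form whose matrix consists of $m-1$ diagonal blocks of Frobenius norm $\sqrt{k/d}$. So $\|M\|_F^2\le k\alpha$ and $\|M\|\le\alpha$, and the Hanson–Wright inequality with $y=j\eta k$ proves the claim.

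Let $y_j=np^{j/10}$. If $p^j\le d^{-2}$, then $\mathbf P(X_j\ge y_j)\le p^{0.9j}$, and these probabilities sum to $O(d^{-9/5})$. If $p^j>d^{-2}$, then $\alpha>c'/(2\log d)$ and $y_j\ge d^{4/5}$. So $k=\lceil d^{1/4}\rceil$ is at most $\min(\alpha^2d,y_j)$, and

$$\mathbf P(X_j\ge y_j)\le(k/y_j)^k\,\mathbf E\binom{X_j}{k}\le(ep^{0.9j})^k\le2^{-jk}.$$

Hence, typically, $\sum_jX_j\le2np^{1/10}$. This is at most $\eta s_0$ when $c\le c'/20$ and $\alpha_0$ is small. ∎

### 6.2. *Sampling Lemma*

Call a measurable function $F(y,\xi)$ *admissible* if $F(0,\xi)=0$ and, for some constant $L$,

$$|F(y,\xi)-F(y',\xi)|\le L(|y|+|y'|)\,|y-y'|.\tag{6}$$

The function $y^2$ is admissible. So is any function that is uniformly Lipschitz in $y$ and vanishes on a fixed interval around $y=0$. For $a\in\mathbf R^m$, put $\bar F(a)=\mathbf E\,F((u,a),\xi)$. By the Cauchy–Schwarz inequality,

$$|\bar F(a)-\bar F(a')|\le L(|a|+|a'|)\,|a-a'|.\tag{7}$$

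LEMMA 2. *Let $F$ be admissible and $Q\in\{P,P^2\}$. Typically, for all $s\ge s_0$ and all sets $S$ with $|S|\le s$, the vectors $Z_i=\sum_{j\in S}Q_{ij}u_j$ satisfy $|Z|\le2\sqrt s$ and*

$$\Big|\sum_iF((u_i,Z_i),\xi_i)-\sum_i\bar F(Z_i)\Big|\le\eta s .$$

In other words, however $S$ is chosen, we may compute as if $(u_i,\xi_i)$ were independent of $Z_i$. The approximation step of the proof is Maurey's empirical method [14].

*Proof.* It suffices to treat $s=\max(|S|,s_0)$, which takes at most $n+1$ values. Write $z_i=(u_i,Z_i)$. Let $\delta\le1/30$ be small in terms of $\eta$ and $L$, and put $p=\alpha/\delta^2$. We may assume that $p\le\delta^2$ and $1/d\le\delta^2$, and that the bound of Lemma 1 on exceptional vertices holds.

*Exceptional vertices.* We have $|Z_i|,|z_i|\le m(Q\mathbf 1_S)_i$. So deleting the exceptional vertices from $S$ changes $Z$ and $z$ by at most $\sqrt{s/d}\le\delta\sqrt s$ in norm. We delete them for now. Likewise, the exceptional indices $i$ contribute at most $\delta^2s$ to $|Z|^2$ and to $|z|^2$.

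For any other $i$ and any unit vector $a$,

$$(a,Z_i)^2\le(Q\mathbf 1_S)_i\sum_jQ_{ij}(a,u_j)^2\le2(Q\mathbf 1_S)_i.\tag{8}$$

Thus $|Z_i|\le\sqrt2$ for these $i$. Summing over $i$, we get $|Z|\le2\sqrt s$, both before and after the deletion.

*Approximation by a sample.* For a set $J$, let $\hat Z_i=p^{-1}\sum_{j\in J}Q_{ij}u_j$. Say that $i$ is *dropped* if $i\in J$ or $|\hat Z_i|>3$. Put $Z^J_i=0$ if $i$ is dropped and $Z^J_i=\hat Z_i$ otherwise, and let $z^J_i=(u_i,Z_i^J)$. Note that $Z^J$ depends only on $J$ and on the $u_j$ with $j\in J$.

Keep all the $u_i$ fixed, and form $J$ by taking each element of $S$ independently with probability $p$. Then

$$\mathbf E_J|\hat Z_i-Z_i|^2\le\frac mp\sum_{j\in S}Q_{ij}^2\le\delta^2(Q\mathbf 1_S)_i .$$

Since no $j\in S$ is exceptional, we also have

$$\sum_i\mathbf E_J(u_i,\hat Z_i-Z_i)^2\le\frac1{pd}\sum_{j\in S}\sum_iQ_{ji}(u_i,u_j)^2\le\frac{2ms}{pd}=2\delta^2s .$$

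By Chebyshev's inequality, a non-exceptional index is dropped with probability at most $p+\delta^2\le2\delta^2$. Consequently,

$$\mathbf E_J|Z-Z^J|^2\le10\delta^2s,\qquad \mathbf E_J|z-z^J|^2\le3\delta^2s+2\delta^2|z|^2 .$$

By Markov's inequality, some $J$ satisfies

$$|J|\le4ps,\qquad|Z-Z^J|\le7\delta\sqrt s,\qquad|z-z^J|\le4\delta(\sqrt s+|z|).\tag{9}$$

*Union bound over samples.* We show that, typically, every $J$ with $|J|\le4ps$ and $|Z^J|\le3\sqrt s$ satisfies

$$\Big|\sum_iF(z^J_i,\xi_i)-\sum_i\bar F(Z^J_i)\Big|\le\delta^2s,\qquad|z^J|^2\le|Z^J|^2+\delta^2s.\tag{10}$$

If $4ps<1$, then $J$ is empty and (10) is trivial. Otherwise, fix $J$ and condition on the $u_j$, $j\in J$. The terms with $i\in J$ vanish. The others are independent, with means $\bar F(Z_i^J)$ and sub-exponential norms $O(L|Z_i^J|^2)$. Also, $|Z^J_i|\le3$ and $\sum_i|Z^J_i|^4\le81s$. By Bernstein's inequality, applied to $F$ and to $y^2$, the probability that (10) fails is at most $4e^{-2\zeta s}$, where $\zeta=\zeta(\delta,L)>0$.

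Since $n/s\le e^{c/\alpha}$, the logarithm of the number of sets $J$ is at most

$$4ps\log\frac{en}{4ps}\le\Big(4p\log\frac1p+\frac{4c}{\delta^2}\Big)s\le\zeta s$$

for small $\alpha_0$ and $c$. So the probability of failure for this $s$ is at most $4e^{-\zeta s}$. If $c/\alpha\le\frac12\log n$, then $s\ge\sqrt n$. If not, then $s\ge1/(4p)\ge\delta^2(\log n)/(8c)$. For small $c$ and large $n$, both cases give $4e^{-\zeta s}\le n^{-5}$, and we may sum over $s$.

*Conclusion.* Take $J$ as in (9). It satisfies (10), so

$$|z|\le(2+8\delta)\sqrt s+4\delta(\sqrt s+|z|).$$

Hence $|z|\le3\sqrt s$ and $|z-z^J|\le16\delta\sqrt s$. By (6), (7), and the Cauchy–Schwarz inequality, replacing $z^J,Z^J$ by $z,Z$ changes the two sums in (10) by $O(L\delta)s$. So does restoring the exceptional vertices to $S$. ∎

### 6.3. *Transfer of the Eigenvalue Bound*

In Sections 6.3–6.5 we assume that $\lambda(r)\le\lambda$, where $0<\lambda<1$. This hypothesis is used only through the next lemma.

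LEMMA 3. *If $|T|\le\eta^2r/2$, then every family $Y$ of vectors satisfies*

$$\sum_{i\in T}|(PY)_i|^2\le(\lambda+\eta)^2|Y|^2.$$

*Proof.* Working one coordinate at a time and transposing, we need $|Pf|\le(\lambda+\eta)|f|$ for real $f$ supported on $T$. Let $T'=T\cup\{i:(P\mathbf 1_T)_i\ge\eta^2\}$. Then $|T'|\le2|T|/\eta^2\le r$, so the restriction of $Pf$ to $T'$ has norm at most $\lambda|f|$. For $i\notin T'$, we have $(Pf)_i^2\le\eta^2\sum_jP_{ij}f_j^2$. These terms sum to at most $\eta^2|f|^2$. ∎

We will measure error sets by a weighted count, in which neurons that are easily kept wrong count for less. A *gauge* is a non-decreasing function $\omega:[0,1]\to(0,3]$ with $\int_0^p\omega\ge p^2$ for all $p\in[0,1]$. Both $t(\xi)$ and $2\xi+b$, for $0<b\le1$, are gauges. Every gauge satisfies

$$\mathbf E\,(y-\omega(\xi))_+=\max_{0\le p\le1}\Big(yp-\int_0^p\omega\Big)\le\frac{y^2}4.\tag{11}$$

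We write $\omega(S)=\sum_{i\in S}\omega(\xi_i)$.

LEMMA 4. *Let $\omega$ be a gauge. Typically, whenever $s_0\le s\le\rho_0r$ and $|S|\le s$,*

$$|Y|^2\le\lambda^2\omega(S)+\eta s,\qquad\sum_{i\in S}|g_i|\le\lambda\,\omega(S)+\eta s .$$

*Proof.* Let $Z=PY$, so that $Z_i=\sum_{j\in S}(P^2)_{ij}u_j$. Since $P$ is symmetric,

$$|Y|^2=\sum_{i\in S}(u_i,Z_i).$$

The function $F(y,\xi)=(2|y|/\lambda^2-\omega(\xi))_+$ is non-negative, and it is admissible because $\omega(0)>0$. Lemma 2 with $Q=P^2$ gives

$$\frac{2|Y|^2}{\lambda^2}-\omega(S)\le\sum_iF((u_i,Z_i),\xi_i)\le\sum_i\bar F(Z_i)+\eta s.\tag{12}$$

By (11), $\bar F(a)\le|a|^2/\lambda^4$. Also $F(y,\xi)=O(y^4)$, so $\bar F(a)=O(|a|^4)$.

Let $T=\{i:|Z_i|^2>\eta\}$. By Lemma 2, both $|Y|^2$ and $|Z|^2$ are at most $4s$. So the indices outside $T$ contribute $O(\eta)s$ to (12), and $|T|\le4s/\eta$. For $\rho_0\le\eta^3/8$, Lemma 3 bounds the contribution of $T$ by

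$$(\lambda+\eta)^2|Y|^2/\lambda^4=|Y|^2/\lambda^2+O(\eta)s.$$

Substituting in (12) proves the first inequality.

Next apply Lemma 2 with $Q=P$ to $(2|y|/\lambda-\omega(\xi))_+$. By (11) and the first inequality,

$$\frac2\lambda\sum_{i\in S}|g_i|-\omega(S)\le\frac{|Y|^2}{\lambda^2}+\eta s\le\omega(S)+O(\eta)s .$$

This proves the second. ∎

### 6.4. *Error Correction Lemma*

Fix $0<\sigma\le1/4$ and $0<b\le1$, and put

$$B(S)=\sum_{i\in S}(2\xi_i+b),\qquad\kappa=\frac{\sigma(1-\tau)}2,$$

$$q_0=\lambda^2\Big[\frac4{(1-2\sigma)^2(1+\tau)^2}+\frac{16b}{(1-\tau)^2}\Big].$$

Note that $b|S|\le B(S)\le3|S|$.

MAIN LEMMA. *The following holds typically. Let $s_0\le s\le\rho_0r$ and $|S|\le s$. If a synchronous step with tolerance $\kappa$ turns the error set $S$ into $S'$, then*

$$B(S')\le q_0B(S)+\eta s .$$

*Proof.* We may assume $\eta\le\kappa$. If $i\in S'$, then $v_ih_i(x)\le\kappa d$. By (5), at most $\eta s_0$ neurons have $|\nu_i|\ge\eta$. For every other $i\in S'$, (3) gives

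$$2g_i\ge t_i-2\kappa\ge(1-\sigma)t_i.$$

Let $F(y,\xi)$ equal $0$ when $2y\le(1-2\sigma)t(\xi)$, equal $2\xi+b$ when $2y\ge(1-\sigma)t(\xi)$, and be linear in $y$ in between. This function is admissible, and

$$B(S')\le3\eta s_0+\sum_iF(g_i,\xi_i).$$

Fix $y$. The set of $\xi$ with $(1-2\sigma)t(\xi)\le2y$ is either empty or an interval $[0,p]$. In the first case $F(y,\cdot)=0$. In the second case $y\ge(1-\tau)/4$, and $t(p)\ge(1+\tau)p$ gives

$$p\le\frac{2y}{(1-2\sigma)(1+\tau)}.$$

Then $\int_0^1F(y,\xi)\,d\xi\le p^2+b\le q_0y^2/\lambda^2$.

It follows that $\bar F(a)\le q_0|a|^2/\lambda^2$. By Lemma 2, and by Lemma 4 with the gauge $2\xi+b$,

$$B(S')\le q_0|Y|^2/\lambda^2+4\eta s\le q_0B(S)+O(\eta)s .\qquad∎$$

### 6.5. *Energy-Barrier Lemma*

Put $\gamma=(1-\lambda)(1-\tau)$.

ENERGY-BARRIER LEMMA. *Typically, for all $s$ with $s_0\le s\le\rho_0r$, every state within distance $s$ of $v$ has energy at most $\mathcal E(v)+9ds$, and every state at distance exactly $s$ has energy at least $\mathcal E(v)+\gamma ds$.*

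*Proof.* Let $|S|\le s$. By (5), $\sum_{i\in S}|\nu_i|\le2\eta s$. By (4) and Lemma 4 with the gauge $t$,

$$(1-\lambda)\,t(S)-3\eta s\le\frac{\mathcal E(x)-\mathcal E(v)}{2d}\le(1+\lambda)\,t(S)+3\eta s .$$

Now use $(1-\tau)|S|\le t(S)\le2|S|$ and take $\eta=\gamma/6$. ∎

### 6.6. *Reflection Lemma*

For Theorem 5 we reverse a set of neurons together with the random data stored at them, and control the effect by concentration. This idea is borrowed from the work of Ding and Zhuang [4] on the random field Ising model.

Let $G$ be any $d$-regular graph, let $\tau=0$, and suppose that $\beta=(m+\log n)/d\le1/8$. Let $\Omega$ be the set of states in which no neuron has more than $\beta d$ wrong neighbours. Write $u_i'$ for $u_i$ without its first coordinate. Let $\mathcal G$ be the event that no vertex is exceptional and $|\sum_jP_{ij}u'_j|^2\le20\beta$ for all $i$.

LEMMA 5. *Let $R$ be a fixed non-empty set of neurons. The probability that $\mathcal G$ holds and some $x\in\Omega$ that is wrong on all of $R$ has $\mathcal E(x)<\min_\Omega\mathcal E+d|R|$ is at most $8e^{-c_2|R|/\beta}$.*

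*Proof.* Describe a state by $y_i=v_ix_i$. Let $\Omega_R$ consist of the $y\in\Omega$ that equal $-1$ on $R$. In these coordinates $\Omega_R$ is not random, and we may assume that it is non-empty. For $y\in\Omega_R$ and $i\in R$, put

$$a_i(y)=\sum_{j\notin R}A_{ij}y_ju_j',\qquad D(y)=\sum_{i\in R}\sum_{j\notin R}A_{ij}y_j\ge(1-2\beta)d|R| .$$

Let $-H(y)$ be the energy of the edges disjoint from $R$. Let $-H_R$ be the energy of the edges inside $R$ when $y$ is constant on $R$. Condition on the $u_j$, $j\notin R$, and define

$$f(w)=\max_{y\in\Omega_R}\Big[H(y)+D(y)+\sum_{i\in R}(w_i,a_i(y))\Big],\qquad w\in(\mathbf R^{m-1})^R .$$

Write $U=(u_i')_{i\in R}$. Correcting $R$ keeps a state of $\Omega_R$ inside $\Omega$, so

$$\min_\Omega\mathcal E\le-H_R-f(U).$$

On the other hand, $y\in\Omega_R$ has energy $-H_R-H(y)+D(y)+\sum_{i\in R}(u_i',a_i(y))$. Since $2D(y)\ge\frac32d|R|$,

$$\min_{\Omega_R}\mathcal E\ge-H_R-f(-U)+\tfrac32d|R| .$$

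The event in the lemma therefore forces $f(-U)-f(U)>d|R|/2$.

On $\mathcal G$ we have $|a_i(y)|\le8d\sqrt\beta$ for all $i\in R$ and $y\in\Omega_R$. Indeed, $a_i(y)/d$ differs from $\sum_jP_{ij}u_j'$ by a sum of at most $\beta d$ terms $P_{ij}u'_j$ with coefficients $1$ or $2$. As in (8), this sum has norm at most $\sqrt{8\beta}$.

The bound on the $a_i(y)$ involves only the conditioned variables. When it holds, $f$ is convex with Lipschitz constant $8d\sqrt{\beta|R|}$. The variables $f(U)$ and $f(-U)$ have the same distribution, and one of them must deviate from their common median by at least $d|R|/4$. Talagrand's inequality completes the proof. ∎

### 6.7. *Proofs of the Theorems*

Theorem 2 is the energy-barrier lemma, with $\varepsilon n=s_0$ and $\rho=\rho_0$.

*Proof of Theorem 1.* Since $2\lambda<1+\tau$, we can choose $\sigma$ and $b$ so that $q_0<1$. Let $q=(1+q_0)/2$ and $\eta=b(1-q_0)/2$. The main lemma with $s=\max(|S|,s_0)$ gives

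$$B(S')\le q\max(B(S),bs_0)\qquad\text{whenever }\max(|S|,s_0)\le\rho_0r.\tag{13}$$

Put $\rho=\rho_0\min(b/3,\gamma/18)$. Consider a synchronous run with error sets $S_0,S_1,\dots$, where $|S_0|\le\rho r$. By induction, (13) applies at every step, and

$$b|S_t|\le B(S_t)\le\max(3q^t|S_0|,\ bs_0).$$

This proves the synchronous assertions, with $C=3/b$.

Now consider an asynchronous run. A graph on at most $\lambda d$ vertices has largest eigenvalue below $\lambda d$, so we may replace $r$ by $\max(r,\lambda d)$. Then $\rho_0r\ge2$ if $\alpha_0$ is small.

By the energy-barrier lemma, the initial energy is at most $\mathcal E(v)+9d\rho r$. The integer $k=\lfloor9\rho r/\gamma\rfloor+1$ lies between $s_0$ and $\rho_0r$, and every state at distance $k$ from $v$ has larger energy. The energy never increases, so the run stays at distance less than $k$.

After finitely many switches it reaches a final state, with error set $S$. Every neuron is allowed to keep its value there, so $S'=S$ is a possible synchronous step. By (13), $B(S)\le bs_0$, and hence $|S|\le s_0$. ∎

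*Proof of Theorem 3.* Consider the asynchronous run in which the neurons act in cyclic order and keep their values whenever they may. Each switch lowers the energy by more than $2\kappa d$, and reaching $v$ from distance $s$ takes at least $s$ switches. So exact recall implies the energy hypothesis, and it suffices to use the latter.

Fix a set $S$ attaining $\varphi(r)$. Reversing $v$ on $S$ gives

$$\sum_{i\in S,\,j\notin S}w_{ij}v_iv_j-\sum_{i\in S}\theta_iv_i\ge\kappa d|S| .$$

Average this over the $2m$ vectors $v=\pm v^\ell$. The thresholds cancel. With $k_{ij}=\sum_\ell v_i^\ell v_j^\ell$, and with sums taken over the edges leaving $S$, condition (2) gives

$$\kappa d|S|\le\frac1m\sum w_{ij}k_{ij}\le\frac1m\sqrt{Kmd|S|}\,\Big(\sum k_{ij}^2\Big)^{1/2}.$$

Since $\mathbf Ek_{ij}^2=m$, we have $\sum k_{ij}^2\le2m\,e(S,\bar S)$ with probability at least $1/2$. Some choice of the memories satisfies both this and the hypothesis. Hence $e(S,\bar S)\ge\kappa^2d|S|/(2K)$. ∎

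*Proof of the Corollary.* Assume (i). By (1), $\lambda(\rho n)\le\lambda$ for a constant $\lambda\in(0,1)$. Theorem 1 with $\tau=\lambda$ gives (ii), and Theorem 2 with $\tau=0$ gives (iii).

For the values of $m$ in (ii) and (iii), Lemma 1 shows that no vertex is exceptional, with probability $1-o(1)$. Hebb's weights then satisfy

$$\sum_jw_{ij}^2=d\sum_jP_{ij}(u_i,u_j)^2\le2md.$$

So (ii) implies (iv). By Theorem 3, each of (iii) and (iv) implies (i). ∎

*Proof of Theorem 4.* For (a), use the main lemma with $\tau=0$, $\sigma=1/4$, $b=1$, and $\eta=\lambda^2$. Then $q_0=32\lambda^2$, and $s_0<1$ if the constant $c$ of the theorem is small. Thus $|S'|\le B(S')\le97\lambda^2|S|$.

For (b), (1) gives $\varphi(r)\le1-\lambda^2/2$. So some set of at most $r$ vertices induces average degree at least $\lambda^2d/2$, and it has a subset $T$ inducing minimum degree at least $\lambda^2d/4$. Choose an integer $k$ with $\lambda^2\sqrt k\ge32$, and let $m_0=k+1$. Let $X_j$ be the sum of coordinates $2,\dots,k+1$ of $u_j$, and take the error set

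$$S=\{j\in T:X_j>0\}.$$

If $i\in T$ and $X_i=k$, the first $k+1$ coordinates contribute at least $\sum_{j\in T}P_{ij}(X_j)_+$ to $g_i$. Since $\mathbf E(X_j)_+\ge\sqrt k/4$, this sum has mean at least $2$.

By Hoeffding's inequality, if $c$ is small, the following holds for all such $i$ except with probability $n^{-2}$: the sum is at least $3/2$, while $\nu_i$ and the contribution of the other coordinates to $g_i$ are at most $1/2$ in absolute value. By (3), all these neurons are wrong after the step.

They all belong to $S$. By Chernoff's inequality there are at least $2^{-k-1}|T|$ of them, except with probability $e^{-\Omega(d)}$. Take $\delta=2^{-k-1}$. ∎

*Proof of Theorem 5.* The coordinates of $\sqrt d\sum_jP_{ij}u'_j$ are independent normalized sums of signs, so

$$\mathbf E\exp\Big\{\frac d4\Big|\sum_jP_{ij}u_j'\Big|^2\Big\}\le2^{m/2}.$$

Together with Lemma 1, this shows that $\mathcal G$ fails with probability at most $2n^{-4}$ when $\beta_0$ is small. We apply Lemma 5 to two families of sets.

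The first consists of the sets of size $k=\lceil\beta d/2\rceil$ that lie in the neighbourhood of a vertex. The total probability of failure is at most

$$8n(2e/\beta)^ke^{-c_2k/\beta}\le8ne^{-c_2d/4}\le n^{-4}.$$

The second consists of all sets of size $k'=\lceil ne^{-c_2/(20\beta)}\rceil$. Here the total is at most

$$8(en/k')^{k'}e^{-c_2k'/\beta}\le8e^{-c_2k'/(2\beta)}\le n^{-4},$$

because either $k'\ge\sqrt n$ or $c_2/\beta\ge10\log n$. Summed over the $m$ memories, these probabilities are below $1/n$.

Among the states of least energy in $\Omega$, let $x^*$ have the most coordinates equal to $+1$. Its error set contains no member of either family. So $x^*$ has fewer than $ne^{-c_2/(20\beta)}$ errors in all, and fewer than $\beta d/2$ in each neighbourhood. Since $\beta d\ge2$, every state at distance $1$ from $x^*$ lies in $\Omega$. A switch from $x^*$ can therefore neither lower the energy nor turn a $-1$ into a $+1$ at equal energy. Thus $x^*$ is stable.

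Finally, consider a sequence of switches that leaves $\Omega$. Just before it first does so, some neighbourhood contains $\lfloor\beta d\rfloor\ge k$ errors. By Lemma 5 for the first family, the energy there is at least $\mathcal E(x^*)+dk\ge\mathcal E(x^*)+\beta d^2/2$. ∎
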